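# THE COST OF CONVERGENT MULTIPLIERS IN DEGENERATE OPTIMIZATION PROBLEMS WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast the Kuhn-Tucker residuals can be driven to zero when the multiplier estimates are required to converge. The problems considered have $n\ge4$ variables, $C^r$ data with $r\ge2$, and compact level sets. They satisfy the Mangasarian-Fromovitz condition and have a single Kuhn-Tucker point, at which some constraint is active. Suppose that the primal-dual estimates must converge on every such problem. Then a stationarity residual $O(k^{-a})$ and a complementarity and feasibility residual $O(k^{-b})$ after $k$ evaluations, with $a,b>0$, can be guaranteed if and only if
$$a\le\frac{r-1}{n-1},\qquad b\le\frac{r}{n-1}.$$
These are the rates of an exhaustive search of the boundary of the feasible set. The lower bound uses two constraints and holds for randomized algorithms with derivatives of every available order. If only the primal estimates must converge, a method of feasible directions attains $a=1/2$, $b=1$ in every dimension.

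**Key Words:** Nonlinear programming, Kuhn-Tucker multipliers, degeneracy, lower bounds, algorithm stabilization

## 1. Introduction

In design problems whose functions are computed by simulation, the work of an algorithm is measured by the number of evaluations that it requests. Polak and Mayne [1] adopt this measure and join a secant method to the phase I-phase II method of feasible directions of [2]. Control passes to the secant method when the steps in the variables and in the multipliers fall below a geometric sequence.

Their paper contains convergence statements of two strengths. For the method of feasible directions, isolated Kuhn-Tucker points suffice to make a bounded sequence of iterates converge, but only the accumulation points of the multipliers are described [1, Theorem 2.2]. For the combined method the multipliers converge as well, but strict complementarity, second order sufficiency and independence of the active gradients are assumed [1, Theorem 3.1]. One may therefore ask whether a better stabilization scheme could produce convergent multipliers under the weaker hypotheses, while remaining as fast as the method of feasible directions.

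Earlier work on degenerate problems does not settle this question. The Mangasarian-Fromovitz condition makes the set of multipliers bounded [3]. Stabilized versions of Wilson's method converge locally to a single primal-dual pair, under second order conditions [4,5]. The multipliers of interior point methods are studied in [6], and smooth functions on which descent methods fail to converge are discussed in [7]. The convergence results and counterexamples in these papers concern particular methods.

Bounds valid for all methods are known for the task of finding one $\varepsilon$-stationary point. They begin with Vavasis [8] and continue in [9,10] for fixed dimension and in [11] for large dimension. The recent papers [12,13] show that the $\varepsilon^{-2}$ evaluations of gradient descent are already needed in a fixed dimension. No lower bound for that task can exceed $\varepsilon^{-2}$. We know of no earlier lower bound on the cost of convergent multipliers.

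In this paper we find the exact exponents of that cost, for $C^r$ problems in $n\ge4$ variables that satisfy Assumptions 1 and 2 below. For the sum of the Kuhn-Tucker residuals, the optimal rate corresponds to $\varepsilon^{-(n-1)/(r-1)}$ evaluations. For the $C^3$ data of [1], the answer to the question above is consequently negative as soon as $n\ge6$, even when the Kuhn-Tucker point is unique.

The main new ingredient is a function with controlled derivatives and no small gradients whose zero set nearly fills a cube. Its construction uses summable gaps, as does Osgood's curve of positive area [15], together with Moser's homotopy argument [16]. Hiding a solution at the end of a chain that is revealed one link at a time is an established idea [8,9,11]. Superposing perturbations to defeat a prescribed asymptotic rate is familiar from information-based complexity [14, Chapter 10].

## 2. Building Blocks for the Bounds

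Let $r\ge2$ be an integer. We study the problem
$$\min\{f(x)\mid g^j(x)\le0,\ j=1,\dots,m\},\tag{2.1}$$
where $f,g^j:\mathbb R^n\to\mathbb R$ are $r$ times continuously differentiable. Components of vectors carry superscripts. We write $\psi=\max_j g^j$ and $\psi_+=\max\{0,\psi\}$.

**Assumption 1:** If $\psi(x)=0$, then $0\notin\operatorname{co}\{\nabla g^j(x)\mid g^j(x)=0\}$. □

**Assumption 2:** The sets $\{x\mid\psi(x)\le0,\ f(x)\le c\}$ are compact. There is exactly one Kuhn-Tucker point $\hat x$, and $\psi(\hat x)=0$. □

Assumption 1 is the Mangasarian-Fromovitz condition. The requirement $\psi(\hat x)=0$ excludes only the case of no active constraint, in which the multiplier is zero.

For $y\ge0$ define the residuals
$$p_1(x,y)=\Big\|\nabla f(x)+\sum_jy^j\nabla g^j(x)\Big\|,\qquad p_2(x,y)=\psi_+(x)+\sum_jy^j|g^j(x)|.\tag{2.2}$$
Both vanish exactly at Kuhn-Tucker pairs.

An *algorithm* selects evaluation points $\xi_1,\xi_2,\dots$, each depending on the earlier answers and, measurably, on a random seed. The answer at $\xi$ may be any information determined by the germs of $f,g^1,\dots,g^m$ at $\xi$, such as their values and all their existing derivatives. Other computation is free.

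A *report* is a sequence $\{(x_k,y_k)\}$ with $x_k\in\{\xi_1,\dots,\xi_k\}$ and $y_k\ge0$. In the upper bounds, $(x_k,y_k)$ is computed from the first $k$ answers. In the lower bound, it may be selected with full knowledge of the problem. A method that outputs unevaluated points can be made to evaluate them, which at most doubles $k$. Constants in $O(\cdot)$ may depend on the problem and on the seed.

We first record what is possible when the multipliers need not converge. At a feasible $x$, the method of feasible directions [1, Algorithm 2.2] computes
$$\theta(x)=\max_\mu\Big\{\sum_{j=1}^m\mu^jg^j(x)-\tfrac12\|h\|^2\Big\},\qquad h=-\mu^0\nabla f(x)-\sum_{j=1}^m\mu^j\nabla g^j(x),\tag{2.3}$$
where $\mu$ ranges over the unit simplex. For fixed $\alpha,\beta\in(0,1)$, it then takes the largest step $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which $x+\lambda h$ is feasible and $f(x+\lambda h)\le f(x)+\alpha\lambda\theta(x)$. The following estimate is standard, and we include it for comparison.

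**Theorem 2.1:** Suppose that Assumptions 1 and 2 hold. Started at a feasible point, the method of feasible directions yields a report with $x_k\to\hat x$, $\{y_k\}$ bounded, $p_1(x_k,y_k)=O(k^{-1/2})$ and $p_2(x_k,y_k)=O(k^{-1})$.

**Proof:** By optimality of $\mu$, each of the numbers $\langle\nabla f,h\rangle$ and $g^j+\langle\nabla g^j,h\rangle$ is at most $\theta-\frac12\|h\|^2$. All trial points lie in a fixed ball, on which the gradients have a Lipschitz constant $L\ge1$. Hence every $\lambda\le1/L$ passes the step test. It follows that an iteration uses a bounded number of evaluations and that the values $|\theta|$ are summable.

Let $x_k$ be the iterate with least $|\theta|$ found within $k$ evaluations. Then $|\theta(x_k)|=O(1/k)$. The corresponding $\mu^0$ is eventually bounded away from zero, since otherwise an accumulation point would violate Assumption 1. Put $y_k^j=\mu^j/\mu^0$. The rates follow from (2.3). Every accumulation point of the bounded sequence $\{x_k\}$ is a Kuhn-Tucker point, so $x_k\to\hat x$. □

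Our second building block searches the surface $\psi=0$. On a cube $Q$ of side $h$, interpolate $f$ and each $g^j$ on the regular grid of $r^n$ points, by polynomials of degree at most $r-1$ in each variable. Interpolation reproduces the Taylor polynomial of degree $r-1$. The errors on $Q$ are therefore $O(h^r)$ in the values and $O(h^{r-1})$ in the gradients, with constants depending only on $n$, $r$ and a bound for the $r$th derivatives on $Q$. Let $p_1^Q,p_2^Q$ denote the residuals (2.2) of the interpolants.

Convergence is obtained by always taking the first surviving candidate along a space-filling curve. This is the leftmost branch argument of computability theory. For other uses of such curves in optimization, see [17].

**Algorithm 2.1 (Boundary Search)**

*Step 0:* Set $L=1$.

*Step 1:* Choose a continuous map $\gamma$ of $[0,1]$ onto $[-L,L]^n\times[0,L]^m$. Let $\mathcal Q_0$ consist of the closed unit cubes of the integer grid in $[-L,L]^n$. Set $\tau_0=0$ and $i=1$.

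*Step 2:* Set $h=2^{-i}$. Split every cube of $\mathcal Q_{i-1}$ into $2^n$ closed cubes of side $h$. Let $\mathcal Q_i$ consist of those at whose center $|\psi|\le Lh$, and construct the interpolants on them.

*Step 3:* Form the compact set
$$Z_i=\bigcup_{Q\in\mathcal Q_i}\{(x,y)\in Q\times[0,L]^m\mid p_1^Q(x,y)\le Lh^{r-1},\ p_2^Q(x,y)\le Lh^r\}.$$
If $\gamma([\tau_{i-1},1])$ misses $Z_i$, double $L$ and go to Step 1.

*Step 4:* Let $\tau_i$ be the least $\tau\ge\tau_{i-1}$ with $\gamma(\tau)\in Z_i$. Evaluate at the $x$ part of $\gamma(\tau_i)$, and report this pair until the next one is found. Increase $i$ by one and go to Step 2. □

**Theorem 2.2:** Suppose that $n\ge2$, that Assumption 1 holds, and that (2.1) has a Kuhn-Tucker pair $(\hat x,\hat y)$ with $\psi(\hat x)=0$. Then the report of Algorithm 2.1, which uses function values only, converges to a Kuhn-Tucker pair, and
$$p_1(x_k,y_k)=O\big(k^{-(r-1)/(n-1)}\big),\qquad p_2(x_k,y_k)=O\big(k^{-r/(n-1)}\big).\tag{2.4}$$

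**Proof:** Fix a nested sequence of dyadic cubes containing $\hat x$, beginning with a unit cube. For all large $L$, every one of them is retained in Step 2, and $(\hat x,\hat y)\in Z_i$ for every $i$. If $\gamma(\hat\tau)=(\hat x,\hat y)$, induction then gives $\tau_i\le\hat\tau$, so no restart occurs. Hence $L$ is doubled only finitely often.

In the last run $\{\tau_i\}$ is nondecreasing, so $\gamma(\tau_i)$ converges. By the interpolation estimates, its true residuals are $O(h^{r-1})$ and $O(h^r)$.

It remains to count evaluations. The cubes of $\mathcal Q_i$ lie in the set $\{x\in[-L,L]^n\mid|\psi(x)|\le L'h\}$, for a constant $L'$. By Assumption 1, every zero of $\psi$ is the center of a ball in which $\psi$ increases at a rate bounded away from zero along some fixed direction. Finitely many such balls cover the set in question for small $h$. Integration along these directions shows that its volume is $O(h)$. Thus $\mathcal Q_i$ has $O(2^{i(n-1)})$ members, and the work through pass $i+1$ is $O(2^{i(n-1)})$. This proves (2.4). □

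The last building block is geometric. Fix a smooth nondecreasing $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Here and below, smooth means $C^\infty$. Let $d\ge2$ and $Q=[-1,1]^d$. The letter $C$ denotes constants depending only on $d$ and $r$.

For $0<\delta\le\frac14$, divide $Q$ into $8^d$ equal cubes and shrink each about its center by the factor $1-\delta$. We call the resulting disjoint closed cubes the *children* of $Q$.

**Lemma 2.1:** There is a smooth diffeomorphism $\Lambda_\delta$ of $\mathbb R^d$, equal to the identity outside a compact subset of the interior of $Q$, whose first component $E$ has the following properties.

(a) On the child with center $c$, $E(u)=\pm\langle e_2,u-c\rangle$.

(b) $\|\nabla E\|\ge\frac15$ everywhere.

(c) The derivatives of $E$ of order $r$ are bounded by $C\delta^{-r}$.

**Proof:** Denote the first two coordinates of $u$ by $s$ and $t$. Put $t_l=-1+l/4$ for integer $l$, and let $Z(t)$ be the piecewise linear function with corners $Z(t_l)=(-1)^l/8$. With $t_l$ the grid point nearest to $t$, define
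$$\vartheta(t)=\omega\Big(\frac{8|t-t_l|}{\delta}\Big),\qquad W(s,t)=\vartheta Z+(1-\vartheta)\,\frac{s+2(-1)^l}{4}.$$
The function $W$ is smooth, because $\vartheta=0$ near the corners of $Z$ and $\vartheta=1$ near the points where $l$ changes. On $Q$ we have $|W|\le\frac34$ and $\partial_sW=(1-\vartheta)/4$. Also
$$\partial_tW=\vartheta Z'+\vartheta'\Big(Z-\frac{s+2(-1)^l}{4}\Big).$$
On $Q$, each of these two terms is zero or has the sign of $(-1)^{l+1}(t-t_l)$. Hence $|\partial_tW|\ge\vartheta$ there.

Now set
$$\chi(u)=\prod_{j=1}^d\omega\Big(\frac{16(1-|u^j|)}{\delta}\Big),\qquad E=(1-\chi)s+\chi W.$$
On the children $\chi=\vartheta=1$, which gives (a). Property (c) follows by differentiation.

Where $\partial_s\chi\ne0$ we have $|s|>\frac34$, and both $\partial_s\chi$ and $W-s$ have the sign of $-s$. Therefore
$$\partial_sE\ge1-\chi+\chi(1-\vartheta)/4\ge0.\tag{2.5}$$
If $\vartheta=0$, this gives $4\partial_sE\ge1$. If $\vartheta>0$, then $\partial_t\chi=0$, so $|\partial_tE|\ge\chi\vartheta$. In both cases $4\partial_sE+|\partial_tE|\ge1$, which proves (b).

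Finally, put $E_\lambda=(1-\lambda)E+\lambda s$. By (b) and (2.5), $\nabla E_\lambda$ never vanishes for $0\le\lambda\le1$. The time dependent vector field
$$(E-s)\,\nabla E_\lambda/\|\nabla E_\lambda\|^2$$
is smooth and vanishes off the support of $\chi$. Along its trajectories $E_\lambda$ is constant. Its flow from $\lambda=0$ to $\lambda=1$ is therefore a diffeomorphism with first component $E$. □

We now repeat this fold inside the children. The narrowest relative gaps are used in the largest cubes, where the bound on the derivatives leaves room for them. In this way only a bounded factor of volume is lost.

**Lemma 2.2:** For every integer $I\ge1$ there are a number $\bar h\in[\frac12 8^{-I},8^{-I}]$ and a smooth diffeomorphism $\Lambda$, equal to the identity outside $Q$, whose first component $E$ has the following properties.

(a) $Q$ contains $N=8^{dI}$ disjoint closed cubes of half-side $\bar h$. On each of them $E(u)=\langle\nu,u-c\rangle$, where $c$ is its center and $\nu$ is a signed coordinate vector.

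(b) $\|\nabla E\|\ge\frac15$ everywhere.

(c) The derivatives of $E$ of order $r$ are bounded by $C\bar h^{1-r}$.

**Proof:** Begin with the identity map and the single cube $Q$, and perform the following operation for $q=I,I-1,\dots,1$. Each current cube has some half-side $\ell_q$, and on it $E=\langle\nu,u-c\rangle$. Let $\Sigma$ be a similarity that maps $Q$ onto this cube and takes the direction $e_1$ to $\nu$. Compose $\Lambda$ on the right with $\Sigma\Lambda_\delta\Sigma^{-1}$, where $\delta=2^{-q-1}$, and replace the cube by its children.

On that cube the new first component is $\ell_q\,\Lambda_\delta^1\circ\Sigma^{-1}$, and elsewhere it is unchanged. Thus (a) and (b) follow from Lemma 2.1, with
$$\bar h=8^{-I}\prod_{q=1}^I(1-2^{-q-1})\ge\tfrac12 8^{-I}.$$
The $r$th derivatives produced at level $q$ are bounded by $C\ell_q^{1-r}2^{(q+1)r}$. Since $\ell_q\ge8^q\bar h$ and $8^{r-1}\ge2^r$, property (c) follows. □

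## 3. The Hard Problems

From now on $d=n-1\ge3$ and $x=(u,z)\in\mathbb R^d\times\mathbb R$. We shall construct random functions $D,K,F,A_1,A_2$ of $u$ for the two problems
$$\min\{z\mid F+K+D-z\le0,\ \ F+K-D-z\le0\},\tag{3.1}$$
$$\min\{z\mid F-A_1-z\le0,\ \ F-A_2-z\le0\}.\tag{3.2}$$
Problem (3.1) will limit the decay of $p_1$, and problem (3.2) that of $p_2$.

The idea behind (3.1) is as follows. Where $K=\kappa D$ for a constant $\kappa$ and $\nabla F$ is negligible, $p_1$ can be much smaller than $\|\nabla D\|$ only if $y^2-y^1$ is near $\kappa$. At each stage we reverse the sign of $\kappa$ in a ball of radius $h$ centered on the zero set of $D$. Smoothness permits this when $D$ has slope about $h^{r-1}$ there. A flat zero set would offer about $h^{1-d}$ places for the ball, whereas Lemma 2.2 supplies about $h^{-d}$. The function $F$ puts the solution in the chosen ball without disclosing which ball it is.

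Write $B(v,\rho)$ and $\bar B(v,\rho)$ for open and closed balls, and let $\Pi=\{w\in\mathbb R^d\mid w^1=0\}$. Stage $i$ begins with smooth functions $D_i,K_i,F_i$, a smooth diffeomorphism $\Phi_i$ of $\mathbb R^d$, a point $v_i$, a unit vector $\nu_i$ and a radius $\rho_i$. Set
$$\sigma_i=2^{-i}\rho_i^{r-1},\qquad\kappa_i=(-1)^i/2,\qquad V_i=\{u\mid\|\Phi_i(u)\|\le2\}.$$
The following properties will be maintained.

**(P1)** $\|\Phi_i\|\le\frac12$ on $\bar B(v_i,\rho_i)$, and $V_i\subset B(v_i,2\rho_i)$.

**(P2)** On $B(v_i,2\rho_i)$, $D_i=\sigma_i\langle\nu_i,u-v_i\rangle$ and $K_i=\kappa_iD_i$.

**(P3)** The zero set of $D_i$ is $\Phi_i^{-1}(\Pi)$, and $K_i$ vanishes on it.

**(P4)** $F_i=H_i(\|\Phi_i\|)$, where $H_i$ is smooth, constant on $[0,1]$, and has positive derivative on $(1,\infty)$.

**(P5)** $\|\nabla K_i\|\le\frac34\|\nabla D_i\|$ and $\|\nabla F_i\|<\frac18\|\nabla D_i\|$ everywhere.

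Each stage has finitely many random outcomes. A parameter is said to be chosen *uniformly* if it may depend on the earlier stages but is the same for all outcomes of the current one. We write $\omega_\tau=\tau+(1-\tau)\omega$.

**Construction 3.1**

*Parameters:* A number $c_0\in(0,\frac14)$ and a smooth $\zeta:\mathbb R^d\to[0,1]$, supported in $B(0,1)$, with $\zeta=1$ on $B(0,4c_0)$ and $\|u\|\,\|\nabla\zeta(u)\|\le\frac14$. A slowly varying function of $\log\|u\|$ has these properties.

*Data:* $v_0=0$, $\nu_0=e_1$, $\rho_0=1$, $D_0=u^1$, $K_0=D_0/2$, and $\Phi_0(u)=(\frac12+\omega(\|u\|/2))u$. Take $F_0$ as in (P4), with $H_0$ affine on $[2,\infty)$ and scaled so that $\|\nabla F_0\|<\frac18$.

For $i=0,1,2,\dots$, perform the following steps.

*Step 1 (sizes):* Choose uniformly an integer $I_i>i$; its size will be specified in Theorem 3.1. Take $\Lambda,E,\bar h,N$ from Lemma 2.2 with $I=I_i$, and set
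$$\ell=\frac{\rho_i}{2\sqrt d},\qquad h_i=\ell\bar h,\qquad\rho_{i+1}=c_0h_i,\qquad T=T_i=2^{-i}N.$$

*Step 2 (folding):* Let $\Sigma(u)=v_i+\ell Ou$, where $O$ is orthogonal and $Oe_1=\nu_i$. Put $\Lambda_i=\Sigma\Lambda\Sigma^{-1}$ and $\tau=\sigma_{i+1}/\sigma_i$, and define
$$D_{i+1}=\big[\omega_\tau(\|\cdot-v_i\|/\rho_i)\,D_i\big]\circ\Lambda_i.$$
On $\Sigma(Q)\subset\bar B(v_i,\rho_i/2)$ this equals $\sigma_{i+1}\ell\,E\circ\Sigma^{-1}$. Hence $\Sigma(Q)$ contains $N$ disjoint closed balls of radius $h_i$, on each of which $D_{i+1}$ is affine, has gradient of norm $\sigma_{i+1}$, and vanishes at the center. We call these balls the *candidates*.

*Step 3 (reversal):* Draw a candidate $\Omega_i$, all being equally likely. Let $v_{i+1}$ be its center and $\nu_{i+1}$ the direction of $\nabla D_{i+1}$ on it. With $\zeta_i(u)=\zeta((u-v_{i+1})/h_i)$, set
$$K_{i+1}=K_i+\kappa_i(D_{i+1}-D_i)+(\kappa_{i+1}-\kappa_i)\zeta_iD_{i+1}.$$

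*Step 4 (chain):* Put $G=\Phi_i\circ\Lambda_i$. It sends the center of each candidate into $\Pi\cap\bar B(0,\frac12)$. Let $\Gamma$ be a set of $J=3\cdot2^iT^2$ points on a circle in $\Pi$ with center $0$ and radius $\frac12$. Such a circle exists because $d\ge3$. Choose uniformly $\eta>0$, and then $\varrho\in(0,\frac14)$, so that:

(i) the balls $B(b,\eta)$, $b\in\Gamma$, are disjoint, and $B(G(c),\eta)\subset G(\Omega)$ for every candidate $\Omega$ with center $c$;

(ii) if $b'$ belongs to $\Gamma$ or is one of the points $G(c)$, then any point outside $B(b',\eta)$ lies within distance $\varrho$ of at most two of the segments $[b,b']$, $b\in\Gamma$.

Draw $b_1,\dots,b_T$ from $\Gamma$ with equal probabilities, independently of each other and of $\Omega_i$. Put $b_0=0$ and $b_{T+1}=G(v_{i+1})$.

For $1\le l\le T+1$, take a smooth cutoff, determined by $b_{l-1}$, $b_l$ and $\varrho$, that equals $1$ on $[b_{l-1},b_l]$ and is supported within distance $\varrho$ of this segment. Let $\Psi_l$ be the time one map of the vector field obtained by multiplying $b_{l-1}-b_l$ by the cutoff. Then $\Psi_l$ preserves $\Pi$, sends $b_l$ to $b_{l-1}$, and is the identity outside $\bar B(0,\frac34)$. Set
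$$\tilde\Phi=\Psi_1\circ\cdots\circ\Psi_{T+1}\circ G,$$
so that $\tilde\Phi(v_{i+1})=0$.

*Step 5 (new coordinates):* Choose uniformly $t_i\in(0,1)$ with $\{\|\tilde\Phi\|\le2t_i\}\subset B(v_{i+1},2\rho_{i+1})$. Define the radial diffeomorphism
$$R(u)=v_{i+1}+\omega_{\tau'}\Big(\frac{\|u-v_{i+1}\|}{2\rho_{i+1}}\Big)(u-v_{i+1}),$$
where $\tau'\in(0,1)$ is so small that $\|\tilde\Phi\circ R\|\le t_i/2$ on $\bar B(v_{i+1},\rho_{i+1})$. Set $\Phi_{i+1}=t_i^{-1}\tilde\Phi\circ R$.

*Step 6 (descent):* Choose uniformly a smooth $\beta_i$ that equals $1$ on $[0,1]$, has negative derivative on $(1,2/t_i)$, and vanishes on $[2/t_i,\infty)$. Set
$$F_{i+1}=F_i-a_i\beta_i(\|\Phi_{i+1}\|).$$
Here $a_i>0$ is chosen uniformly so that $\|F_{i+1}-F_i\|_{C^r}\le2^{-i}$ and $\|\nabla F_{i+1}\|<\frac18\|\nabla D_{i+1}\|$ everywhere.

*Step 7 (margin):* With $\varepsilon_i=2^{-i}h_i^r$, set
$$M_i(u)=\varepsilon_i\Big[1-\omega\Big(\frac{\|u-v_i\|}{4\rho_i}\Big)-\zeta_i(u)\Big].\qquad\square$$

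**Lemma 3.1:** Construction 3.1 is well defined and preserves (P1)-(P5). For every outcome the following hold.

(a) The sets $V_i$ decrease to a point $\hat u$, and $V_{i+1}\subset\Omega_i\subset V_i$.

(b) The functions $D_i,K_i,F_i$ converge in $C^r$ to functions $D,K,F$, which coincide with $D_i,K_i,F_i$ outside $V_i$. On $V_i\setminus\Omega_i$,
$$\nabla K=\kappa_i\nabla D,\qquad\|\nabla D\|\ge\sigma_{i+1}/5,\qquad\|\nabla F\|\le\tfrac18\|\nabla D\|.\tag{3.3}$$

(c) The series $A_1=\sum_{i\text{ even}}M_i$ and $A_2=\sum_{i\text{ odd}}M_i$ converge in $C^r$ and have nonnegative terms. Moreover $A_1A_2=0$, $A_1(\hat u)=A_2(\hat u)=0$, and $M_i=\varepsilon_i$ on $V_i\setminus\Omega_i$.

(d) The derivatives of $D,K,F,A_1,A_2$ of orders $1$ to $r$ are bounded on $\mathbb R^d$ by $C$.

**Proof:** The data satisfy (P1)-(P5). Suppose that these properties hold at stage $i$.

On $B(v_i,2\rho_i)$, the bracket in Step 2 has derivative at least $\tau\sigma_i=\sigma_{i+1}$ in the direction $\nu_i$, because $\omega_\tau\ge\tau$ is nondecreasing. Together with Lemma 2.2(b), this gives
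$$\|\nabla D_{i+1}\|\ge\sigma_{i+1}/5\quad\text{on }B(v_i,2\rho_i).\tag{3.4}$$
On the same ball,
$$K_{i+1}=[\kappa_i+(\kappa_{i+1}-\kappa_i)\zeta_i]\,D_{i+1}.\tag{3.5}$$
The factor in brackets lies in $[-\frac12,\frac12]$, and on $\Omega_i$ we have $|D_{i+1}|\,\|\nabla\zeta_i\|\le\sigma_{i+1}/4=\|\nabla D_{i+1}\|/4$. Neither $D_i$ nor $K_i$ is altered outside $B(v_i,\rho_i)$. This proves (P2), the first half of (P5), and the assertion about $K$ in (P3), at stage $i+1$.

Condition (i) of Step 4 holds for small $\eta$ because $G$ is a diffeomorphism. A line meets a circle in at most two points, so three distinct segments $[b,b']$ have only $b'$ in common. Condition (ii) then holds for small $\varrho$ by compactness.

Step 5 gives (P1), since $R$ maps $B(v_{i+1},2\rho_{i+1})$ onto itself. The zero set of $D_{i+1}$ is $G^{-1}(\Pi)=\tilde\Phi^{-1}(\Pi)$. Inside $\Omega_i$ it is a hyperplane through $v_{i+1}$, so $R$ preserves it. This completes (P3).

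Where $\|\Phi_i\|\ge1$ we have $t_i\Phi_{i+1}=\Phi_i$. Both maps are bijections, so both send the remaining points onto $B(0,1)$. Consequently $F_i=H_i(t_i\|\Phi_{i+1}\|)$, and (P4) holds with
$$H_{i+1}(s)=H_i(t_is)-a_i\beta_i(s).$$
It also follows that $F_{i+1}-F_i$ is supported in the compact set $V_i$. On $B(v_i,\rho_i)$ we have $\nabla F_i=0$, so (3.4) and (P5) give $\|\nabla F_i\|<\frac18\|\nabla D_{i+1}\|$ everywhere. Hence a small enough $a_i$ meets the requirements of Step 6. Uniform choices are possible throughout because there are finitely many outcomes.

Statement (a) follows from $\rho_i\to0$ and the inclusions
$$V_{i+1}\subset B(v_{i+1},4\rho_{i+1})\subset\Omega_i\subset\bar B(v_i,\rho_i/2)\subset V_i.\tag{3.6}$$

By Lemma 2.2(c) and scaling, the $r$th derivatives of $D_{i+1}-D_i$, $K_{i+1}-K_i$ and $M_i$ are bounded by
$$C\big(\sigma_i\rho_i^{1-r}+\sigma_{i+1}h_i^{1-r}+\varepsilon_ih_i^{-r}\big)\le C2^{-i}.$$
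These functions are supported in $\bar B(0,3)$, so their lower derivatives obey bounds of the same form. With Step 6, this proves convergence in $C^r$ and (d).

The changes made to $D_i,K_i,F_i$ at stage $i$ and later are supported in $V_i$. In particular, the limits equal $D_{i+1},K_{i+1},F_{i+1}$ outside $\Omega_i$. Now (3.3) follows from (3.4), (3.5) and (P5).

Finally, $M_i\ge0$, and $M_i=\varepsilon_i$ on $B(v_i,2\rho_i)\setminus\Omega_i$. It vanishes outside $B(v_i,3\rho_i)$ and on $B(v_{i+1},4\rho_{i+1})$. By (3.6), the supports of the $M_i$ are disjoint and omit $\hat u$. This proves (c). □

**Lemma 3.2:** For every outcome, problems (3.1) and (3.2) satisfy Assumptions 1 and 2, with $\hat x=(\hat u,F(\hat u))$. Furthermore, problem (3.1) formed with $D_i,K_i,F_i$ has no Kuhn-Tucker point with $\|\Phi_i(u)\|>1$.

**Proof:** Every constraint gradient has last component $-1$. This gives Assumption 1. It also shows that $y^1+y^2=1$ at a Kuhn-Tucker pair, so that $\psi=0$ there and $z$ is determined by $u$. For large $\|u\|$ we have $F=F_0\to\infty$, $K+|D|\ge0$ and $A_1=A_2=0$. Hence the level sets are compact.

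Consider a Kuhn-Tucker pair of (3.1) formed with $D_i,K_i,F_i$, and suppose that $\|\Phi_i(u)\|>1$. It satisfies
$$\nabla F_i+\nabla K_i=(y^2-y^1)\nabla D_i.\tag{3.7}$$
If $D_i(u)\ne0$, one constraint is inactive. Then $|y^2-y^1|=1$, and (3.7) contradicts (P5). If $D_i(u)=0$, then $D_i$ and $K_i$ vanish along the curve $\lambda\mapsto\Phi_i^{-1}(\lambda\Phi_i(u))$, by (P3). By (P4), $F_i$ has positive derivative along this curve at $\lambda=1$, which again contradicts (3.7). This proves the last assertion.

Every $u\ne\hat u$ lies outside some $V_i$. Therefore (3.1) has no Kuhn-Tucker point with $u\ne\hat u$, and by (P4) we also have $\nabla F(u)\ne0$ for such $u$.

In (3.2) we have $\psi=F-z$, so a Kuhn-Tucker pair satisfies $y^jA_j=0$ for $j=1,2$. Since $A_j\ge0$, it follows that $y^j\nabla A_j=0$. Thus $\nabla F=0$ and $u=\hat u$.

Each problem has a minimizer, which is a Kuhn-Tucker point by Assumption 1. Since $D_i(v_i)=K_i(v_i)=0$ and $v_i\to\hat u$, we have $D(\hat u)=K(\hat u)=0$. In both cases the minimizer is therefore $(\hat u,F(\hat u))$. □

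**Lemma 3.3:** Let any algorithm be applied to (3.1) or (3.2). With probability one, for all large $i$, none of its first $T_i$ evaluation points has its $u$ part in $\Omega_i$.

**Proof:** Fix the seed and the outcomes of the stages before $i$. We may suppose that an evaluation returns the germs of all five functions, and that the algorithm is defined, arbitrarily if necessary, on every sequence of answers.

Consider a fictitious run in which evaluation number $k\le T$ is answered with
$$D_{i+1},\qquad K_i+\kappa_i(D_{i+1}-D_i),\qquad F_i-a_i\beta_i\big(t_i^{-1}\|\Psi_1\circ\cdots\circ\Psi_k\circ G\|\big)$$
in place of $D,K,F$. In $A_1$ and $A_2$, delete the term containing $\zeta_i$ and all $M_l$ with $l>i$. Because the parameters were chosen uniformly, this answer involves no random variables other than $b_1,\dots,b_k$. Hence the $u$ part $\tilde u_k$ of the $k$th fictitious point depends only on $b_1,\dots,b_{k-1}$.

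Call $k$ *bad* if $\tilde u_k\in\Omega_i$, or if $G(\tilde u_k)$ lies within distance $\varrho$ of $[b_{l-1},b_l]$ for some $l$ with $k<l\le T+1$.

Suppose that $k$ is not bad. Near $\tilde u_k$ the map $R$ is then the identity, while $\zeta_i$ and all contributions of later stages vanish. Near $G(\tilde u_k)$ the maps $\Psi_{k+1},\dots,\Psi_{T+1}$ are the identity. So the fictitious answer is the true one. By induction, if no $k\le T$ is bad, the first $T$ true evaluation points are the fictitious ones, and they avoid $\Omega_i$.

We now estimate the probability of a bad index. First, $\tilde u_k\in\Omega_i$ has probability at most $1/N$. Next fix $l>k$. The point $b_{l-1}$ is equally distributed on $\Gamma$ and independent of $(\tilde u_k,b_l)$. By condition (ii), the probability that $G(\tilde u_k)$ is within $\varrho$ of $[b_{l-1},b_l]$ but outside $B(b_l,\eta)$ is at most $2/J$. By condition (i), the event $G(\tilde u_k)\in B(b_l,\eta)$ has probability at most $1/J$ when $l\le T$, and implies $\tilde u_k\in\Omega_i$ when $l=T+1$.

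Thus a bad index occurs with probability at most
$$T/N+3T^2/J=2^{1-i}.$$
The Borel-Cantelli lemma completes the proof. □

**Theorem 3.1:** Let $n\ge4$ and $r\ge2$. Let $\varphi_1(k)$ and $\varphi_2(k)$ be positive sequences tending to zero, and suppose that either
$$\text{(a)}\ \ \varphi_1(k)=o\big(k^{-(r-1)/(n-1)}\big)\qquad\text{or}\qquad\text{(b)}\ \ \varphi_2(k)=o\big(k^{-r/(n-1)}\big).$$
Then there is a random problem (2.1), with a linear cost and two $C^r$ constraints, that always satisfies Assumptions 1 and 2 and has the following property. For every algorithm, with probability one, every report with $\{x_k\}$ bounded and
$$p_1(x_k,y_k)=O(\varphi_1(k)),\qquad p_2(x_k,y_k)=O(\varphi_2(k))\tag{3.8}$$
has a multiplier sequence $\{y_k\}$ that does not converge. The derivatives of the constraints of orders $1$ to $r$ are bounded by a constant depending only on $n$ and $r$.

**Proof:** By Lemmas 3.1 and 3.2, it remains to choose the integers $I_i$ and to examine the multipliers. With the earlier stages fixed, $T_i\to\infty$ as $I_i\to\infty$, while Lemma 2.2 gives
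$$T_ih_i^d\ge2^{-i}(\ell/2)^d.\tag{3.9}$$
The right side does not depend on $I_i$. Also, $I_i>i$ implies that $T_i\to\infty$ as $i\to\infty$.

Write $Y=y^1+y^2$. In both problems $|1-Y|\le p_1$, so $Y_k\to1$ for every report satisfying (3.8).

*Case (a).* We use problem (3.1). For the problem formed with $D_i,K_i,F_i$, let $m_i$ be the smaller of $1$ and the infimum of $p_1+p_2$ over
$$\|x\|\le i,\qquad\|\Phi_i(u)\|\ge2,\qquad y\ge0.$$
By Lemma 3.2, the inequality $|1-Y|\le p_1$ and compactness, $m_i>0$. This number is known before stage i begins. Since $\sigma_{i+1}=2^{-i-1}(c_0h_i)^{r-1}$, hypothesis (a) and (3.9) allow us to take $I_i$ so large that
$$\varphi_1(T_i)+\varphi_2(T_i)\le\frac{m_i}{i+1},\qquad\varphi_1(T_i)\le\frac{\sigma_{i+1}}{i+1}.\tag{3.10}$$

Suppose that the conclusion of Lemma 3.3 holds, and take any report as in the statement. Let $k=T_i$ with $i$ large, and write $x_k=(u_k,z_k)$. Then $\|x_k\|\le i$ and $p_1+p_2<m_i$ at $(x_k,y_k)$. Outside $V_i$ the problem coincides with that of stage $i$, so $u_k\in V_i$. By Lemma 3.3, $u_k\notin\Omega_i$. Hence (3.3) applies and gives
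$$p_1(x_k,y_k)\ge\big\|Y_k\nabla F+(\kappa_iY_k-y_k^2+y_k^1)\nabla D\big\|\ge\Big(|y_k^2-y_k^1-\kappa_iY_k|-\frac{Y_k}8\Big)\|\nabla D\|.$$
It follows that
$$|y_k^2-y_k^1-\kappa_iY_k|\le\frac{Y_k}8+\frac{5\,p_1(x_k,y_k)}{\sigma_{i+1}}.$$
By (3.8) and (3.10), the right side tends to $\frac18$. Since $\kappa_i=(-1)^i/2$, we conclude that
$$\limsup_k\,(y_k^2-y_k^1)\ge\tfrac38,\qquad\liminf_k\,(y_k^2-y_k^1)\le-\tfrac38.$$

*Case (b).* We use problem (3.2), in which $A_j=\psi-g^j\le\psi_++|g^j|$. If $p_1\le\frac12$, then $\frac12\le Y\le\frac32$, and hence
$$y^1A_1+y^2A_2\le\tfrac32\,p_2.\tag{3.11}$$
Each $A_j$ is nonnegative and has a bounded Hessian, so $\|\nabla A_j\|^2\le CA_j$. Combining this with (3.11) and $\|Y\nabla F-y^1\nabla A_1-y^2\nabla A_2\|\le p_1$, we obtain
$$\|\nabla F\|\le C\big(p_1+\sqrt{p_2}\big).\tag{3.12}$$

Let $m_i$ now be the smaller of $1$ and the infimum of $\|\nabla F_i\|$ over $\|u\|\le i$, $\|\Phi_i(u)\|\ge2$. It is positive by (P4). Since $\varepsilon_i=2^{-i}h_i^r$, hypothesis (b) and (3.9) allow us to take $I_i$ so large that
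$$\varphi_1(T_i)+\sqrt{\varphi_2(T_i)}\le\frac{m_i}{i+1},\qquad\varphi_2(T_i)\le\frac{\varepsilon_i}{i+1}.$$

Again let $k=T_i$ with $i$ large. By (3.12), $\|\nabla F(u_k)\|<m_i$, so $u_k\in V_i$. By Lemma 3.3, $u_k\notin\Omega_i$, and therefore $M_i(u_k)=\varepsilon_i$. Now (3.11) shows that $y_k^1\to0$ along even $i$ and $y_k^2\to0$ along odd $i$. Since $Y_k\to1$, both $(0,1)$ and $(1,0)$ are accumulation points of $\{y_k\}$. □

In each case the other residual may tend to zero at any prescribed rate, however slow. Neither exponent can therefore be improved at the expense of the other.

**Corollary 3.1:** Let $n\ge4$, $r\ge2$ and $a,b>0$. Consider the $C^r$ problems (2.1) that satisfy Assumptions 1 and 2. There is an algorithm that produces, on each of them, a convergent report with $p_1=O(k^{-a})$ and $p_2=O(k^{-b})$ if and only if
$$a\le\frac{r-1}{n-1}\qquad\text{and}\qquad b\le\frac r{n-1}.$$
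The same is true for randomized algorithms that are required to succeed only with positive probability on each problem.

**Proof:** Sufficiency is Theorem 2.2. If either inequality fails, apply Theorem 3.1 with $\varphi_1(k)=k^{-a}$ and $\varphi_2(k)=k^{-b}$. By Fubini's theorem, every algorithm has a problem on which it fails for almost every seed. □

## Conclusion

Under Assumptions 1 and 2, the method of feasible directions gives convergent iterates, bounded multipliers, and residuals $O(k^{-1/2})$ in every dimension. For $n\ge4$, requiring the multipliers to converge makes exhaustive search of the boundary optimal in rate. With the $C^3$ data of [1], the best possible exponent for the stationarity residual is $2/(n-1)$. For $n\ge6$, no crossover test, averaging rule or selection of iterates can therefore supply convergent multipliers on all these problems and keep the guarantee of the method of feasible directions. Some hypothesis beyond uniqueness of the Kuhn-Tucker point is needed, such as the nondegeneracy assumed in [1, Theorem 3.1].

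The lower bound is asymptotic, and it is established along a sparse sequence of evaluation counts. We have not determined the optimal rates for $n\le3$, nor under additional hypotheses such as convexity, analyticity or a growth condition at the solution.

## References

[1] E. Polak and D. Q. Mayne, "A robust secant method for optimization problems with inequality constraints," Memorandum UCB/ERL M79/2, Electronics Research Laboratory, University of California, Berkeley, 1978.

[2] E. Polak, R. Trahan and D. Q. Mayne, "Combined phase I-phase II methods of feasible directions," Mathematical Programming, vol. 17 (1979), pp. 61-73.

[3] J. Gauvin, "A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming," Mathematical Programming, vol. 12 (1977), pp. 136-138.

[4] S. J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution," Computational Optimization and Applications, vol. 11 (1998), pp. 253-275.

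[5] W. W. Hager, "Stabilized sequential quadratic programming," Computational Optimization and Applications, vol. 12 (1999), pp. 253-273.

[6] G. Haeser, O. Hinder and Y. Ye, "On the behavior of Lagrange multipliers in convex and non-convex infeasible interior point methods," arXiv:1707.07327.

[7] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," SIAM J. Optimization, vol. 16 (2005), pp. 531-547.

[8] S. A. Vavasis, "Black-box complexity of local minimization," SIAM J. Optimization, vol. 3 (1993), pp. 60-80.

[9] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," arXiv:2001.02968.

[10] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," arXiv:2310.09157.

[11] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," arXiv:1710.11606.

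[12] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[13] "Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[14] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, Information-Based Complexity, Academic Press, 1988.

[15] W. F. Osgood, "A Jordan curve of positive area," Trans. Amer. Math. Soc., vol. 4 (1903), pp. 107-112.

[16] J. Moser, "On the volume elements on a manifold," Trans. Amer. Math. Soc., vol. 120 (1965), pp. 286-294.

[17] R. G. Strongin and Ya. D. Sergeyev, Global Optimization with Non-Convex Constraints, Kluwer, 2000.
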